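# On stability of the Kusuoka representation of comonotonic risk measures

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study law invariant coherent risk measures on $L_p$, over a nonatomic probability space, which are additive on comonotonic pairs $X,Y$ only up to an error $\delta(\|X\|_p+\|Y\|_p)$. Suppose that the Lipschitz constant is at most $M$, where $M\ge2\delta$, and put $\Lambda=\log_2(M/\delta)$. We show that a single integral of Average Value-at-Risk measures approximates such a risk measure uniformly on the unit ball. The error is at most $\frac14\delta(\Lambda-\log_2\Lambda)+O_p(\delta)$ for $1<p<\infty$, and at most $\frac12\delta\Lambda+O(\delta)$ for $p=1,\infty$. These bounds are optimal up to their last terms, provided that $M\ge2$ when $p<\infty$ and $M=1$ when $p=\infty$. The known integral representation of comonotonic risk measures, together with its uniqueness, is the limiting case $\delta=0$.

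**Key Words:** coherent risk measures, law invariance, comonotonicity, Average Value-at-Risk, spectral risk measures, Hyers–Ulam stability

## 1 Introduction

This paper concerns the stability of the Kusuoka [12] representation of comonotonic risk measures. We ask how far a law invariant coherent risk measure can be from having such a representation when it is only approximately comonotonic. We determine the worst case up to a term of the same order as the violation. We begin with the setting.

Let $(\Omega,\mathcal F,P)$ be a *nonatomic* probability space, let $\mathcal Z:=L_p(\Omega,\mathcal F,P)$ with $p\in[1,\infty]$, and let $1/p+1/q=1$. A functional $\rho:\mathcal Z\to\mathbb R$ is a coherent risk measure if it is monotone, convex, translation equivariant and positively homogeneous [2]. It is law invariant if it takes equal values on equally distributed variables. Coherent risk measures are continuous [19], so the Lipschitz constant
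$$\operatorname{Lip}(\rho):=\sup\{\rho(Z):\|Z\|_p\le1\}$$
is finite. It is at least one, and equals one if $p=\infty$. The dual set of $\rho$ is $\mathfrak A:=\{\zeta\in L_q:\int\zeta Z\,dP\le\rho(Z),\ \forall Z\in\mathcal Z\}$.

Write $\mathsf{AV@R}_\alpha(Z):=(1-\alpha)^{-1}\int_\alpha^1F_Z^{-1}(t)dt$ for $\alpha\in[0,1)$, and $\mathsf{AV@R}_1:=\operatorname{ess\,sup}$. For a probability measure $\mu$ on $[0,1]$ put
$$\rho_\mu(Z):=\int_0^1\mathsf{AV@R}_\alpha(Z)\,d\mu(\alpha).\tag{1.1}$$
If $\mu(\{1\})=0$, this is a spectral risk measure in the sense of Acerbi [1]. Every law invariant coherent risk measure is the supremum of a family of functionals (1.1); see [10, 12] for $p=\infty$ and [20] for $p<\infty$.

The risk measure $\rho$ is called comonotonic if it is additive on comonotonic pairs. For $p<\infty$ and law invariant coherent $\rho$, Shapiro [20, Theorem 3.1] proved the equivalence of the following properties:

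- $\rho$ is comonotonic;
- $\rho=\rho_\mu$ for some $\mu$ on $[0,1)$, which is then unique;
- $\mathfrak A$ is the weakly* closed convex hull of the rearrangements of one of its elements (it is *generated* by that element);
- the extreme points of $\mathfrak A$ form one class of equally distributed variables.

For $p=\infty$ the integral representation is due to Kusuoka [12]. Later work has treated minimal representations (Pichler and Shapiro [15]), spaces with atoms (Noyan and Rudolf [14]), nonmonotone functionals (Wang, Wei and Willmot [21]), partial comonotonicity (Huang [8]) and submodularity (Wang and Yu [22]). These characterizations require their axioms to hold exactly. We relax comonotonicity as follows.

**Definition 1.1** *A coherent risk measure $\rho$ is called $\delta$-comonotonic if for all comonotonic $X,Y\in\mathcal Z$,*
$$\rho(X)+\rho(Y)-\rho(X+Y)\le\delta\big(\|X\|_p+\|Y\|_p\big).\tag{1.2}$$

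We look for a measure $\mu$ and small numbers $a,b\ge0$ such that
$$-b\|Z\|_p\le\rho(Z)-\rho_\mu(Z)\le a\|Z\|_p,\quad\forall Z\in\mathcal Z.\tag{1.3}$$
Clearly (1.3) implies (1.2) with $\delta=a+b$. The converse is the subject of Theorem 3.1. All logarithms below are to base 2. For $M\ge1$ and $0<\delta\le M/2$, put $\Lambda:=\log(M/\delta)$ and
$$w_p(\delta,M):=\begin{cases}\frac12\delta(\Lambda-\log\Lambda)&\text{if }1<p<\infty,\\ \delta\Lambda&\text{if }p=1\text{ or }p=\infty.\end{cases}\tag{1.4}$$
Let $M\ge2$ if $p<\infty$, and $M=1$ if $p=\infty$. We show that the least width $a+b$ which can be guaranteed for all law invariant $\delta$-comonotonic risk measures with $\operatorname{Lip}(\rho)\le M$ is $w_p(\delta,M)+O_p(\delta)$. This width is achieved both with $a=b$ and with $b=0$. In particular, the leading constant is the same for all $1<p<\infty$ and doubles at the two endpoints.

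We are not aware of an earlier stability theorem for this representation. The closest results are of two kinds. In finite dimensions there is the Hyers–Ulam theorem [9], whose best constants, found by Dilworth, Howard and Roberts [6], grow logarithmically with the dimension. The bounds of Chambers and Echenique [4] for approximate expected utility over lotteries also depend on the dimension. In infinite dimensions, Kalton [11] showed that a homogeneous functional on $L_p$, $1<p<\infty$, which is additive up to $\delta(\|X\|_p+\|Y\|_p)$ on *all* pairs is within $O_p(\delta)$ of a linear one. Ribe [17] used the entropy function to show that this fails on $\ell_1$. The two subjects are compared in [3]. Our result shows that Kalton's linear rate is lost when only comonotonic pairs are tested.

We borrow three ideas from this literature: summation in pairs, the use of cancellation in $L_p$ to make the resulting errors summable, and entropy as a source of examples. Replacing a convex combination by a sample average is Maurey's method [16]. To obtain (1.4) we combine these with partitions adapted to monotone functions (Lemmas 3.2–3.4).

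## 2 A preliminary reduction

Throughout, $\rho$ is a law invariant coherent risk measure with $\operatorname{Lip}(\rho)\le M$. By law invariance we may take $\Omega=(0,1)$ with Lebesgue measure. Every $Z$ has the law of a nonincreasing function, and every comonotonic pair has the joint law of two such functions.

Let $\mathcal K$ be the cone of finitely supported nonnegative measures on $(0,1)$, and let $\Delta_t$ be the unit mass at $t$. For $\nu\in\mathcal K$ put
$$x_\nu(t):=\nu([t,1)),\qquad R(\nu):=\rho(x_\nu),\qquad N(\nu):=\min_{c\in\mathbb R}\|x_\nu-c\|_p .$$
The step functions $c+x_\nu$ are dense among the nonincreasing elements of $\mathcal Z$. By continuity and translation equivariance, $\rho$ is therefore $\delta$-comonotonic iff
$$R(\nu)+R(\nu')-R(\nu+\nu')\le\delta\big(N(\nu)+N(\nu')\big),\quad\forall\nu,\nu'\in\mathcal K.\tag{2.1}$$

By a *distortion* we mean a concave nondecreasing function $h$ on $[0,1]$ with $h(0)=0$ and $h(1)=1$. Its right derivative is denoted by $h'$. The formula
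$$h_\mu(t):=\int_0^1\min\{1,t/(1-\alpha)\}\,d\mu(\alpha),\quad t\in(0,1],\tag{2.2}$$
defines a bijection between probability measures on $[0,1]$ and distortions, with $h_\mu(0+)=\mu(\{1\})$ [7, Lemma 4.63]. We have $\rho_\mu(c+x_\nu)=c+\int h_\mu d\nu$.

If $h_\mu(0+)=0$ and $h_\mu'\in L_q$, then $\rho_\mu(x)=\int_0^1h_\mu'x\,dt$ for nonincreasing $x\in\mathcal Z$, and $\operatorname{Lip}(\rho_\mu)\le\|h_\mu'\|_q$. Conversely, for $p<\infty$, testing on nonnegative nonincreasing step functions shows that
$$\rho_\mu(c+x_\nu)\le B\|c+x_\nu\|_p\ \ \forall c,\nu\quad\Longrightarrow\quad h_\mu(0+)=0\ \text{ and }\ \|h_\mu'\|_q\le B.\tag{2.3}$$

Let $\mathfrak H$ be the set of distortions $h$ with $\int h\,d\nu\le R(\nu)$ on $\mathcal K$. Let $\mathfrak N$ be the set of concave functions $g$ with $g(0)=g(1)=0$ and $\int g\,d\nu\le N(\nu)$ on $\mathcal K$. These sets consist of functions with values in $[0,1]$, and they are convex and compact for pointwise convergence. Moreover,
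$$R(\nu)=\max_{h\in\mathfrak H}\int h\,d\nu,\qquad N(\nu)=\max_{g\in\mathfrak N}\int g\,d\nu.\tag{2.4}$$
The first identity is the Kusuoka representation. For the second, $N(\nu)$ is the supremum of $\int\zeta x_\nu\,dt$ over $\|\zeta\|_q\le1$ with $\int\zeta\,dt=0$. By the rearrangement inequality we may take $\zeta$ nonincreasing, and then $g(t):=\int_0^t\zeta$ belongs to $\mathfrak N$. It follows from (2.4) that $R$ and $N$ are sublinear and monotone in $\nu$.

**Proposition 2.1** *Let $a,b\ge0$. A probability measure $\mu$ satisfying* (1.3) *exists iff for all finite families $\nu_1,\dots,\nu_m\in\mathcal K$, with $\nu:=\sum_i\nu_i$,*
$$\sum_iR(\nu_i)-R(\nu)\le a\sum_iN(\nu_i)+bN(\nu).\tag{2.5}$$
*If $p<\infty$, every such $\mu$ is concentrated on $[0,1)$.*

**Proof.** By translation equivariance, (1.3) implies that $h=h_\mu$ satisfies
$$R(\nu)-aN(\nu)\le\int h\,d\nu\le R(\nu)+bN(\nu),\quad\forall\nu\in\mathcal K.\tag{2.6}$$
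Conversely, (2.6) for $h=h_\mu$ gives (1.3) on step functions. Then $\rho_\mu$ is continuous, by (2.3) if $p<\infty$, and (1.3) follows by density. The last assertion also follows from (2.3). Since (2.6) implies (2.5), it remains to construct from (2.5) a distortion satisfying (2.6).

Put $\mathfrak H':=\mathfrak H+b\mathfrak N$. Every $h\in\mathfrak H'$ satisfies the second inequality in (2.6). Given $\nu_1,\dots,\nu_m$, the minimax theorem and (2.4) yield
$$\min_{h\in\mathfrak H'}\max_i\Big\{(R-aN)(\nu_i)-\int h\,d\nu_i\Big\}=\max_\lambda\Big\{\sum_i(R-aN)(\lambda_i\nu_i)-(R+bN)\Big(\sum_i\lambda_i\nu_i\Big)\Big\},$$
where $\lambda$ ranges over probability vectors. The right hand side is nonpositive by (2.5). By compactness, some $h\in\mathfrak H'$ satisfies (2.6).

This $h$ is concave with $h(0)=0$ and $h(1)=1$, so $\min\{h,1\}$ is a distortion. It still satisfies the second inequality in (2.6). If $\nu'$ is the restriction of $\nu$ to $\{h<1\}$, then
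$$\int\min\{h,1\}\,d\nu\ge R(\nu')-aN(\nu')+\nu(\{h\ge1\})\ge R(\nu)-aN(\nu),$$
because $R(\nu-\nu')\le\nu(\{h\ge1\})$ and $N(\nu')\le N(\nu)$. ∎

It is convenient to read the left hand side of (2.5) as a gap in Jensen's inequality. A *random measure* will mean a random element of $\mathcal K$ with finitely many values, defined on an auxiliary probability space. From now on $\mathbb E$ refers to that space, and $|U|_p:=(\mathbb E|U|^p)^{1/p}$. A superscript $(n)$ denotes the average of $n$ independent copies. Put
$$G(\beta):=\mathbb ER(\beta)-R(\mathbb E\beta).$$

**Lemma 2.1** *Let $\rho$ be $\delta$-comonotonic and let $\beta,\beta'$ be random measures. Then:*

(i) $G(\beta)\le G(\beta^{(2)})+\delta\,\mathbb EN(\beta)$;

(ii) $G(\beta+\beta')\le G(\beta)+G(\beta')+2\delta N(\mathbb E[\beta+\beta'])$;

(iii) $G(\beta)\le2\delta N(\tau)$ *if $\beta\le\tau$ for a nonrandom $\tau\in\mathcal K$;*

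(iv) $G(\beta)\le2M\,\mathbb EN(\beta)$.

**Proof.** For (i), apply (2.1) to two independent copies of $\beta$. For (ii), apply subadditivity to $R(\beta+\beta')$ and (2.1) to $\mathbb E\beta,\mathbb E\beta'$. For (iii), take expectations in
$$R(\beta)+R(\tau-\beta)\le R(\tau)+2\delta N(\tau)$$
and use $\mathbb ER(\tau-\beta)\ge R(\tau-\mathbb E\beta)\ge R(\tau)-R(\mathbb E\beta)$. Finally, subtracting a linear functional from $R$ does not change $G$, and $0\le R(\nu)-\int t\,d\nu(t)\le(M+1)N(\nu)$. This gives (iv). ∎

For the rest of this section let $1<p<\infty$, and put $s:=\min\{1/2,1/q\}$. The letter $C$ denotes positive constants which depend only on $p$ and may change from line to line. We use the following standard forms of the inequalities of Marcinkiewicz and Zygmund [13] (see also [5]) and of Rosenthal [18]. There is a constant $c_p$ such that
$$|U^{(n)}-\mathbb EU|_p\le c_pn^{-s}|U|_p,\tag{2.7}$$
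$$|U^{(n)}|_p\le c_p\big(\mathbb EU+n^{-1/q}|U|_p\big)\quad\text{if }U\ge0.\tag{2.8}$$

The intervals $[2^{-k-1},2^{-k})$ and $[1-2^{-k},1-2^{-k-1})$, $k\ge1$, partition $(0,1)$. We call them *blocks* and denote them by $J$. The length of $J$ is $|J|$ and its closure is $\bar J$. Put
$$\|\nu\|_*:=\Big(\sum_J|J|\,\nu(J)^p\Big)^{1/p}.$$

**Lemma 2.2** *Let $1<p<\infty$.*

(i) *If $x$ is nonincreasing and $1\le r<\infty$, then $\sum_J|J|\sup_{\bar J}|x|^r\le4\|x\|_r^r$.*

(ii) *For $\nu\in\mathcal K$ we have $C^{-1}\|\nu\|_*\le N(\nu)\le C\|\nu\|_*$.*

(iii) *If $\rho$ is $\delta$-comonotonic, $\beta$ is a random measure with $N(\beta)\le1$, and $n\le n'$ are powers of two, then*
$$\mathbb EN(\beta^{(n)})\le N(\mathbb E\beta)+Cn^{-s},\tag{2.9}$$
$$G(\beta^{(n)})\le G(\beta^{(n')})+\delta N(\mathbb E\beta)\log(n'/n)+C\delta n^{-s}.\tag{2.10}$$

**Proof.** On one of the two blocks adjacent to $J$ we have $|x|\ge\sup_{\bar J}|x|$, and that block has length at least $|J|/2$. This gives (i).

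If $x=x_\nu-c$, then $\nu(J)\le2\sup_{\bar J}|x|$. Hence (i) gives the first inequality in (ii). For the second, number the blocks on one side of $1/2$ as $J_1,J_2,\dots$, starting from $1/2$. For $t\in J_k$,
$$|J_k|^{1/p}|x_\nu(t)-x_\nu(1/2)|\le\sum_{j\le k}2^{-(k-j)/p}|J_j|^{1/p}\nu(J_j).$$
Young's convolution inequality, applied on each side, gives $\|x_\nu-x_\nu(1/2)\|_p\le C\|\nu\|_*$.

For (iii), choose a constant $c=c(\beta)$ such that $Y:=x_\beta-c$ satisfies $\|Y\|_p\le1$. Then $N(\beta^{(n)})\le N(\mathbb E\beta)+\|Y^{(n)}-\mathbb EY\|_p$. Applying (2.7) to each $Y(t)$ and integrating the $p$-th powers gives (2.9). Now apply Lemma 2.1(i) to $\beta^{(n)},\beta^{(2n)},\dots,\beta^{(n'/2)}$, use (2.9), and sum. This gives (2.10). ∎

## 3 Approximate AV@R representations

**Theorem 3.1** *Let $p\in[1,\infty]$. There is a constant $C_p$, with $C_1=C_\infty=3$, for which the following holds. Let $M\ge1$, $0<\delta\le M/2$ and*
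$$w:=w_p(\delta,M)+C_p\delta,$$
*where $w_p$ is given by* (1.4). *Let $\rho:\mathcal Z\to\mathbb R$ be a law invariant coherent risk measure which is $\delta$-comonotonic and satisfies $\operatorname{Lip}(\rho)\le M$. Then:*

(i) *there is a probability measure $\mu$ on $[0,1]$, concentrated on $[0,1)$ if $p<\infty$, such that*
$$\Big|\rho(Z)-\int_0^1\mathsf{AV@R}_\alpha(Z)\,d\mu(\alpha)\Big|\le\frac w2\|Z\|_p,\quad\forall Z\in\mathcal Z;\tag{3.1}$$

(ii) *there is also a measure $\mu$ of the same kind such that*
$$0\le\rho(Z)-\int_0^1\mathsf{AV@R}_\alpha(Z)\,d\mu(\alpha)\le w\|Z\|_p,\quad\forall Z\in\mathcal Z;\tag{3.2}$$

(iii) *if $\mu$ and $\mu'$ both satisfy* (3.1)*, or both satisfy* (3.2)*, then*
$$\int_0^1\big(\mu([0,\alpha])-\mu'([0,\alpha])\big)^2d\alpha\le4w.$$

*The bounds in* (i) *and* (ii) *are optimal up to the value of $C_p$, in the following sense.*

(iv) *Suppose that $p<\infty$ and $M\ge2$, or that $p=\infty$ and $M=1$. Then there is a risk measure $\rho$ satisfying the above assumptions such that* (1.3)*, for any $\mu$ and any $a,b\ge0$, implies*
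$$a+b\ge w_p(\delta,M)-8\delta.$$

The proof rests on five lemmas. In the first four, $\rho$ satisfies the assumptions of the theorem. We start with the endpoints, where $N$ is additive.

**Lemma 3.1** *If $p=1$ or $p=\infty$, and $\nu=\sum_i\nu_i$ with $\nu_i\in\mathcal K$, then $\sum_iR(\nu_i)-R(\nu)\le\delta(\Lambda+3)N(\nu)$.*

**Proof.** We have $N(\nu)=\int\varphi\,d\nu$, where $\varphi(t)=\min\{t,1-t\}$ if $p=1$ and $\varphi=1/2$ if $p=\infty$. For $h\in\mathfrak H$ define $u_h$ as follows.

- If $p=\infty$, put $u_h:=h/\varphi$. This function is nondecreasing, with values in $[0,2]$.
- If $p=1$, put $u_h(t):=(h(t)-t)/\varphi(t)$. By concavity this function is nonincreasing on $(0,1/2]$ and nondecreasing on $(1/2,1)$. Its values lie in $[0,M]$, since $t\le h(t)\le\min\{Mt,1\}$.

Let $\bar h(t):=R(\Delta_t)=\max_{h\in\mathfrak H}h(t)$ and $\bar u:=\max_{h\in\mathfrak H}u_h$. Take a power of two $n$ with $M/\delta\le n<2M/\delta$. We can split $(0,1)$ into $2n$ intervals, possibly empty, such that on each of them all $u_h$ are monotone in a common direction and $\bar u$ varies by at most $\delta$. Let $\sigma_1,\dots,\sigma_{2n}$ be the restrictions of $\nu$ to these intervals.

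If $\sigma_j\ne0$, then its first or its last atom $t$ minimizes all $u_h$ simultaneously over its support. Choose $h$ with $u_h(t)=\bar u(t)$. Then $u_h\ge\bar u-\delta$ on that support, so
$$R(\sigma_j)\ge\int\bar h\,d\sigma_j-\delta N(\sigma_j).$$
Now add the $\sigma_j$ in pairs, in $\log(2n)\le\Lambda+2$ rounds. By (2.1), each round loses at most $\delta N(\nu)$. Thus $R(\nu)\ge\int\bar h\,d\nu-\delta(\Lambda+3)N(\nu)$. On the other hand, $\sum_iR(\nu_i)\le\int\bar h\,d\nu$. ∎

In the next three lemmas $1<p<\infty$. We fix a random measure $\xi$, with mean $\bar\xi$, and a number $\kappa\in(0,1]$ such that
$$N(\xi)=1,\qquad N(\bar\xi)\ge1-\kappa.\tag{3.3}$$
Our aim is to show that averaging about $\sqrt{\kappa M/\delta}$ copies of $\xi$ reduces the gap $G$ to $O(\delta)$. The square root accounts for the factor $1/2$ in (1.4), and the factor $\kappa$ accounts for the term $-\log\Lambda$.

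Choose a constant $c=c(\xi)$ such that $X:=x_\xi-c$ satisfies $\|X\|_p=1$, and put $b_J:=\big|\sup_{\bar J}|X|\big|_p$. By Lemma 2.2(i),
$$\sum_J|J|b_J^p\le4,\qquad\bar\xi(J)\le|\xi(J)|_p\le2b_J.\tag{3.4}$$
Only the finitely many blocks with $\bar\xi(J)>0$ will be used. A *$\gamma$-partition* $\mathcal I$ divides each such block $J$ into finitely many intervals $I$, called cells, with
$$|I|\,\bar\xi(I)\le\gamma|J|b_J.$$
Single points are allowed as cells.

For any integer $n\ge1$, a $\gamma$-partition has an *$n$-refinement*, which is a $\gamma n^{-2}$-partition dividing each cell into at most $3n$ cells. To construct it, first make separate cells of the quantiles of $\bar\xi|_I$ of orders $1/n,\dots,(n-1)/n$. Each remaining interval has mass at most $\bar\xi(I)/n$. Then cut at the $n-1$ points dividing $I$ into equal lengths.

For a random measure $\beta$ with $\mathbb E\beta\le\bar\xi$ put
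$$V_{\mathcal I}(\beta):=\Big(\sum_J|J|\Big(\sum_{I\in\mathcal I,\,I\subset J}|\beta(I)|_p\Big)^p\Big)^{1/p}.$$
By Minkowski's inequality and Lemma 2.2(ii),
$$\|\mathbb E\beta\|_*\le V_{\mathcal I}(\beta),\qquad N(\mathbb E\beta)\le\mathbb EN(\beta)\le CV_{\mathcal I}(\beta).\tag{3.5}$$

**Lemma 3.2** *If $\mathbb E\beta\le\bar\xi$ and $\mathcal I$ is a $\gamma$-partition, then for every integer $n\ge1$,*
$$G(\beta^{(n)})\le C\big(\delta V_{\mathcal I}(\beta)+M\gamma n^{-2}\big).$$

**Proof.** First let $n=1$. Put $v:=V_{\mathcal I}(\beta)$ and $m_I:=\mathbb E\beta(I)$. Fix a power of two $L$, depending only on $p$, with $6c_pL^{-s}\le1/2$. Write $\beta^{(L)}=\sigma+\beta_1$, where $\sigma$ is obtained by scaling $\beta^{(L)}$ down on each cell so that $\sigma(I)=\min\{\beta^{(L)}(I),m_I\}$. Averaging does not increase $\mathbb EN$. Hence Lemma 2.1(i),(ii) and (3.5) give
$$G(\beta)\le G(\sigma)+G(\beta_1)+C\delta v.\tag{3.6}$$

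Let $T$ be the linear map which moves each atom to the two endpoints of its cell, preserving its mass and barycenter. For $h\in\mathfrak H$ and $\nu$ carried by the cells, concavity gives
$$0\le\int h\,d\nu-\int h\,d(T\nu)\le\sum_I\nu(I)\,|I|\operatorname{osc}_Ih',$$
where $\operatorname{osc}_I$ is the oscillation on $I$. Recall that $h'$ is nonnegative and nonincreasing, and that $\|h'\|_q\le M$ by (2.3). Since $\sigma(I)\le\bar\xi(I)$, for $\nu=\sigma$ the last sum is at most
$$\gamma\sum_J|J|b_J\sup_Jh'\le4\gamma M.$$
Here we used Hölder's inequality, (3.4) and Lemma 2.2(i). Therefore $R(\sigma)\le R(T\sigma)+4\gamma M$ and $R(\mathbb E\sigma)\ge R(\mathbb ET\sigma)$. It follows that $G(\sigma)\le G(T\sigma)+4\gamma M$.

Furthermore, $T\sigma\le\tau:=\sum_Im_I(\Delta_{\inf I}+\Delta_{\sup I})$. If $J^-$ is the block adjacent to $J$ on the left, then $\tau(J)\le2\mathbb E\beta(J)+\mathbb E\beta(J^-)$ and $|J|\le2|J^-|$. Hence $N(\tau)\le Cv$. By Lemma 2.1(iii) and (3.6),
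$$G(\beta)\le G(\beta_1)+C\delta v+4\gamma M.\tag{3.7}$$

We have $\mathbb E\beta_1\le\bar\xi$ and $\beta_1(I)=[\beta^{(L)}(I)-m_I]_+$. Let $\mathcal I_1$ be the 2-refinement of $\mathcal I$. By (2.7),
$$V_{\mathcal I_1}(\beta_1)\le6V_{\mathcal I}(\beta_1)\le6c_pL^{-s}v\le v/2.$$
So (3.7) can be iterated. At each step the bound $v$ is halved and $\gamma$ is divided by four. The remainder $G(\beta_k)$ is at most $CMv2^{-k}$ by Lemma 2.1(iv) and (3.5). Summing the geometric series proves the case $n=1$.

For general $n$, let $\mathcal I'$ be the $n$-refinement of $\mathcal I$. For $I\in\mathcal I$, sum over the cells $I'\subset I$ of $\mathcal I'$. By (2.8) and Hölder's inequality,
$$\sum_{I'}|\beta^{(n)}(I')|_p\le c_p\Big(\mathbb E\beta(I)+3^{1/q}\Big(\sum_{I'}\mathbb E[\beta(I')^p]\Big)^{1/p}\Big)\le C|\beta(I)|_p.$$
Thus $V_{\mathcal I'}(\beta^{(n)})\le CV_{\mathcal I}(\beta)$, and it remains to apply the first case to $\beta^{(n)}$ and $\mathcal I'$. ∎

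The next lemma uses the fact that $X$ is close to its mean when $\kappa$ is small.

**Lemma 3.3** *For every $\varepsilon\in(0,1]$ there are a $\kappa\varepsilon^{-2p-2}$-partition $\mathcal I$ and random measures $\xi',\xi''$, both functions of $\xi$, such that*
$$\xi=\xi'+\xi'',\qquad V_{\mathcal I}(\xi')\le C,\qquad N(\mathbb E\xi'')\le C\varepsilon.$$

**Proof.** Put $\gamma:=\kappa\varepsilon^{-2p-2}$, $\bar X:=\mathbb EX$, and
$$d(t):=\mathbb E|X(t)-\bar X(t)|,\qquad e(t):=\mathbb E|X(t)|^p-|\bar X(t)|^p\ge0.$$
Since $\|\bar X\|_p\ge N(\bar\xi)\ge1-\kappa$, we have $\int_0^1e\,dt\le p\kappa$. We claim that
$$d(t)^2\le C\varepsilon^{-p}b_J^{2-p}e(t)\quad\text{if }t\in J\text{ and }|\bar X(t)|\ge\varepsilon b_J.\tag{3.8}$$
Fix such a $t$ and suppose, by symmetry, that $y:=\bar X(t)>0$. The function $f(u):=|y+u|^p-y^p-py^{p-1}u$ is convex and nonnegative, and $f(0)=0$. Hence
$$e(t)=\mathbb Ef(X(t)-y)\ge\mathbb Ef([X(t)-y]_+)\ge f(d(t)/2)\ge C^{-1}d(t)^2(y+d(t))^{p-2}.$$
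The last step is Taylor's formula, with the integral remainder restricted to $[d(t)/8,d(t)/4]$. As $\varepsilon b_J\le y+d(t)\le3b_J$, this proves (3.8).

We now construct the partition. For a block $J$, let $z_0:=\inf J$, and let $z_j$ be the largest $z\le\sup J$ with
$$(z-z_{j-1})\,\bar\xi((z_{j-1},z))\le\gamma|J|b_J.$$
If $z_j<\sup J$, then $(z_j-z_{j-1})\bar\xi((z_{j-1},z_j])\ge\gamma|J|b_J$. By (3.4), the construction reaches $z_k=\sup J$ for some finite $k$, and
$$\sum_{j<k}\frac1{z_j-z_{j-1}}\le\frac2{\gamma|J|}.\tag{3.9}$$
Split each $H_j:=[z_{j-1},z_j)$ into its left endpoint and its interior. These cells form a $\gamma$-partition $\mathcal I$.

Call $J$ *bad* if $\int_Je\,dt>\kappa\varepsilon^{-p}|J|b_J^p$. On bad blocks set $\xi':=0$. Since $\sum_{J\text{ bad}}|J|b_J^p\le p\varepsilon^p$, these blocks contribute at most $C\varepsilon^p$ to $\|\mathbb E\xi''\|_*^p$.

Consider any other block $J$. For $j<k$, pick $t_j$ in the interior of $H_j$ such that $e(t_j)$ is at most the average of $e$ over $H_j$. Call $t_j$ *low* if $|\bar X(t_j)|<\varepsilon b_J$, and *high* otherwise. By (3.8), (3.9) and the Cauchy–Schwarz inequality,
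$$\sum_{t_j\text{ high}}d(t_j)\le C\varepsilon^{-p/2}b_J^{1-p/2}\Big(\frac1{\gamma|J|}\int_Je\,dt\Big)^{1/2}\le C\varepsilon b_J.\tag{3.10}$$

Call $j$ *regular* if $2\le j\le k-2$ and the points $t_{j-1},t_{j+1}$ are both low or both high. Since $\bar X$ is monotone, the low points have consecutive indices. So at most seven indices in $\{1,\dots,k\}$ are not regular. For those, set $\xi':=\xi$ on $H_j$. For regular $j$ put
$$m_j:=\bar X(t_{j-1})-\bar X(t_{j+1})=\bar\xi([t_{j-1},t_{j+1})),$$
and obtain $\xi'$ on $H_j$ by scaling $\xi$ down to mass $\min\{\xi(H_j),m_j\}$. A point lies in at most two of the intervals $[t_{j-1},t_{j+1})$, so $\sum_jm_j\le4b_J$. Consequently
$$\sum_{I\subset J}|\xi'(I)|_p\le2\sum_jm_j+14|\xi(J)|_p\le36b_J,$$
and (3.4) gives $V_{\mathcal I}(\xi')\le C$.

It remains to estimate $\xi''=\xi-\xi'$ on $H_j$ for regular $j$. Note that $\xi(H_j)\le X(t_{j-1})-X(t_{j+1})$. If both points are high, this gives $\mathbb E\xi''(H_j)\le d(t_{j-1})+d(t_{j+1})$. If both are low, it gives $\mathbb E\xi''(H_j)\le m_j$. These latter $m_j$ sum to at most $4\varepsilon b_J$, because $\bar X$ varies by at most $2\varepsilon b_J$ between low points. With (3.10) we obtain $\mathbb E\xi''(J)\le C\varepsilon b_J$. Thus $\|\mathbb E\xi''\|_*\le C\varepsilon$, and Lemma 2.2(ii) finishes the proof. ∎

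**Lemma 3.4** *If $n$ is a power of two, then $G(\xi^{(n)})\le C(\delta+M\kappa n^{-2})$.*

**Proof.** For $j\ge1$ let $\mathcal I_j,\xi_j',\xi_j''$ be given by Lemma 3.3 with $\varepsilon=2^{-j}$. Taking minima atom by atom, define
$$\xi_0:=\xi,\qquad\xi_j:=\min\{\xi_{j-1},\xi_j''\},\qquad\beta_j:=\xi_{j-1}-\xi_j.$$
Then $\beta_j\le\xi_j'$, $\beta_j\le\xi_{j-1}$ and $\xi_j\le\xi_j''\le\xi$. Hence
$$N(\xi_j)\le1,\qquad N(\mathbb E\xi_j)\le C2^{-j},\qquad\|\mathbb E\beta_j\|_*\le C2^{-j},\qquad V_{\mathcal I_j}(\beta_j)\le C.$$

Fix a power of two $D$, depending only on $p$, with $D^s\ge2$ and $D\ge2^{p+2}$. Put $n_j:=nD^{2j}$. By (2.10), followed by Lemma 2.1(ii),
$$G\big(\xi_{j-1}^{(n_{j-1})}\big)\le G\big(\xi_{j-1}^{(n_j)}\big)+C\delta2^{-j}\le G\big(\xi_j^{(n_j)}\big)+G\big(\beta_j^{(n_j)}\big)+C\delta2^{-j}.\tag{3.11}$$
By (2.7),
$$V_{\mathcal I_j}\big(\beta_j^{(D^j)}\big)\le\|\mathbb E\beta_j\|_*+c_pD^{-js}V_{\mathcal I_j}(\beta_j)\le C2^{-j}.$$
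Now $\beta_j^{(n_j)}$ is the average of $nD^j$ independent copies of $\beta_j^{(D^j)}$. So Lemma 3.2 gives
$$G\big(\beta_j^{(n_j)}\big)\le C\big(\delta2^{-j}+M\kappa2^{(2p+2)j}D^{-2j}n^{-2}\big)\le C2^{-j}(\delta+M\kappa n^{-2}).$$
Finally, $G(\xi_j^{(n_j)})\le CM(2^{-j}+n_j^{-s})\to0$ by Lemma 2.1(iv) and (2.9). Summing (3.11) over $j$ proves the lemma. ∎

The last lemma produces the examples. It perturbs a spectral risk measure by a variant of the entropy, written as a minimal expected code length. Restricting the differences between neighboring code lengths will keep the perturbed distortions concave.

**Lemma 3.5** *Let $p\in[1,\infty]$, $n\ge2$, $0<t_1<\dots<t_n<1$, $y_i\in\mathbb R$ and $\phi_i>0$. Consider piecewise linear functions with nodes $0,t_1,\dots,t_n,1$. Let $\psi$ have values $0,\phi_1,\dots,\phi_n,0$ there. For $z\in\mathbb R^n$, let $h_z$ be given by $h_z(0)=0$, $h_z(t_i)=y_i-\delta\phi_iz_i$ and $h_z(1)=1$. Suppose that, for some $\lambda>0$:*

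(a) *$h_z$ is a distortion with $\|h_z'\|_q\le M$ whenever $0\le z_i\le n$ and $|z_{i+1}-z_i|\le1$ for all $i$;*

(b) *$\int\psi\,d\nu\le N(\nu)$ for all $\nu\in\mathcal K$, and $N(\Delta_{t_i})\le\lambda\phi_i$ for all $i$.*

*Then there is a law invariant, coherent, $\delta$-comonotonic $\rho$ with $\operatorname{Lip}(\rho)\le M$ for which* (1.3) *implies $\lambda(a+b)\ge\delta(\log n-3)$.*

**Proof.** Let $\Theta$ be the set of $\theta\in\mathbb R^n$ with $\sum_i2^{-\theta_i}\le1$ and $|\theta_{i+1}-\theta_i|\le1$ for all $i$. Put $\hat\theta_i:=\min\{\theta_i,\log n\}$ and
$$\Phi(u):=\inf_{\theta\in\Theta}\sum_i\hat\theta_iu_i,\quad u\in\mathbb R^n_+.$$
If $\theta,\theta'\in\Theta$, then $1+\min\{\theta,\theta'\}\in\Theta$. Hence
$$\Phi(u+u')\le\Phi(u)+\Phi(u')+\sum_i(u_i+u_i').\tag{3.12}$$
The choice $\theta_i=|i-j|+2$ shows that $\Phi\le2$ at the $j$-th unit vector. Also $\sum_i2^{-\hat\theta_i}\le2$ for $\theta\in\Theta$, so Jensen's inequality gives $\Phi(1/n,\dots,1/n)\ge\log n-1$.

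Let $\rho$ be the supremum of the spectral risk measures with distortions $h_{\hat\theta}$, $\theta\in\Theta$. By (a) it is law invariant and coherent, and $\operatorname{Lip}(\rho)\le M$. Let $\chi_i$ be the piecewise linear function equal to one at $t_i$ and zero at the other nodes, and put $u_i(\nu):=\phi_i\int\chi_id\nu$. Then
$$R(\nu)=\int h_0\,d\nu-\delta\Phi(u(\nu)),\qquad\sum_iu_i(\nu)=\int\psi\,d\nu\le N(\nu).$$
Thus (3.12) gives (2.1). For $\nu_i:=\Delta_{t_i}/(n\phi_i)$, the left hand side of (2.5) is at least $\delta(\log n-3)$, and the right hand side is at most $\lambda(a+b)$. The assertion follows from Proposition 2.1. ∎

**Proof of Theorem 3.1.** Let $\nu_1,\dots,\nu_m\in\mathcal K$ be nonzero and put $\nu:=\sum_i\nu_i$. We show that
$$\sum_iR(\nu_i)-R(\nu)\le\frac w2\Big(\sum_iN(\nu_i)+N(\nu)\Big).\tag{3.13}$$
Since $N(\nu)\le\sum_iN(\nu_i)$, Proposition 2.1 then gives both (i) and (ii). For $p=1,\infty$, (3.13) follows from Lemma 3.1.

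Let $1<p<\infty$. By homogeneity assume that $\sum_iN(\nu_i)=1$. Let $\xi$ equal $\nu_i/N(\nu_i)$ with probability $N(\nu_i)$. Then $\bar\xi=\nu$, and the left hand side of (3.13) is $G(\xi)$. Put
$$u:=N(\nu)\le1,\qquad\kappa:=\max\{1-u,1/\Lambda\},\qquad\Lambda':=\Lambda-\log\Lambda.$$
Since $\Lambda\ge1$, condition (3.3) holds with $\kappa\in(0,1]$. Also $\Lambda'\ge\Lambda/3$ and $\kappa M/\delta\ge1$. Let $n$ be the least power of two with $n^2\ge\kappa M/\delta$. By (2.10) and Lemma 3.4,
$$G(\xi)\le\delta u\log n+C\delta\le\tfrac12\delta u\big(\Lambda'+\log(\kappa\Lambda)\big)+C\delta.$$
Moreover,
$$0\le\log(\kappa\Lambda)\le(1-u)\Lambda/6+C\le(1-u)\Lambda'/2+C.$$
Therefore $G(\xi)\le\frac14\delta\Lambda'(1+u)+C\delta$. This gives (3.13) for a suitable $C_p$, and proves (i) and (ii).

For (iii), put $g:=h_\mu-h_{\mu'}$. Testing on indicator functions gives $|g|\le w$. By (2.2), for $t\in(0,1)$,
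$$f(t):=\mu([1-t,1])-\mu'([1-t,1])=g(t)-tg'(t).$$
The function $f$ is bounded by one in absolute value and has total variation at most two. Since $g(1)=0$, integration by parts gives
$$\int_0^1f^2dt=\int_0^1f\,(g-tg')\,dt=2\int_0^1fg\,dt+\int_{(0,1)}tg(t)\,df(t)\le4w.$$
The left hand side equals the integral in (iii).

For (iv) we may suppose that $w_p(\delta,M)>8\delta$, since otherwise $\rho=\mathsf{AV@R}_0$ will do. Then the integers $n$ chosen below are at least 32. We apply Lemma 3.5, and $z$ denotes any vector as in its condition (a).

*The case $p=\infty$, $M=1$.* Take
$$n:=\Big\lfloor\frac1{4\delta}\Big\rfloor,\qquad t_i:=\frac{4^{i-n}}{16n},\qquad\phi_i:=\frac12,\qquad y_i:=\frac14+\frac i{4n}.$$
For $1\le i<n$, the increment of $h_z$ on $[t_i,t_{i+1}]$ lies between $1/(8n)$ and $3/(8n)$. So its slope there lies between $1/(24nt_i)$ and $1/(8nt_i)$. These slopes decrease with $i$ and exceed 2. The slope on $[0,t_1]$ is at least $1/(8t_1)$, and the slope on $[t_n,1]$ lies in $[0,2]$. Thus (a) holds. Condition (b) holds with $\lambda=1$. Hence $a+b\ge\delta(\log n-3)\ge\delta(\Lambda-6)$.

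*The case $p=1$, $M\ge2$.* Take
$$n:=\Big\lfloor\frac M{8\delta}\Big\rfloor,\qquad t_i:=\frac{4^{i-n}}M,\qquad\phi_i:=t_i,\qquad y_i:=Mt_i\Big(1-\frac i{4n}\Big).$$
The numbers $g_i:=h_z(t_i)/t_i$ lie in $[5M/8,M]$, and $M/(8n)\le g_i-g_{i+1}\le3M/(8n)$. The slope on $[0,t_1]$ is $g_1$. The slope on $[t_i,t_{i+1}]$ is
$$g_{i+1}-\frac{g_i-g_{i+1}}3\in\Big[g_{i+1}-\frac M{8n},\,g_{i+1}\Big].$$
These slopes are nonincreasing and at least $M/2\ge1$, while the slope on $[t_n,1]$ lies in $[0,1]$. Thus (a) holds. Since $t_n\le1/2$, we have $\psi(t)\le\min\{t,1-t\}$, so (b) holds with $\lambda=1$. Hence $a+b\ge\delta(\Lambda-7)$.

*The case $1<p<\infty$, $M\ge2$.* For a small $r>0$ take
$$n:=\Big\lfloor\sqrt{\frac M{32\delta\Lambda}}\Big\rfloor,\qquad t_i:=r+\frac{(i-1)r}{n\Lambda},\qquad\phi_i:=\phi:=\frac1{r^{-1/p}+2},\qquad S:=\frac{Mr^{-1/q}}{16}.$$
Put $y_1:=4Sr$ and $y_{i+1}:=y_i+(t_{i+1}-t_i)(2-i/n)S$. The slope of $h_z$ on $[t_i,t_{i+1}]$ differs from $(2-i/n)S$ by at most $\delta\phi n\Lambda/r\le S/(2n)$. These slopes are therefore nonincreasing and lie in $[S,2S]$. The slope on $[0,t_1]$ lies in $[3S,4S]$.

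For small $r$ we have $S\ge1$, $t_n\le2r\le1/2$ and $8Sr\le1$. Then $t_n\le h_z(t_n)\le1$, so the slope on $[t_n,1]$ lies in $[0,1]$. Moreover,
$$\|h_z'\|_q\le4S(2r)^{1/q}+1\le M/2+1\le M.$$
Thus (a) holds.

Next, $\int\psi\,d\nu=\int_0^1\psi'(t)(x_\nu(t)-c)\,dt$ for every $c$, and $\|\psi'\|_q\le\phi\big(r^{-1/p}+(1-t_n)^{-1/p}\big)\le1$. Hence $\int\psi\,d\nu\le N(\nu)$. Also, for small $r$,
$$N(\Delta_{t_i})/\phi\le(1+1/\Lambda)(1+2r^{1/p})\le1+2/\Lambda.$$
So (b) holds with $\lambda=1+2/\Lambda$. Finally, $\Lambda'/2-7/2\le\log n\le\Lambda/2$, and therefore
$$a+b\ge\frac{\delta(\log n-3)}{1+2/\Lambda}\ge\delta(\log n-4)\ge w_p(\delta,M)-8\delta.$$
This establishes (iv). ∎

**Remark 3.1** If $\rho$ is comonotonic, then (3.13) holds for every small $\delta>0$. Letting $\delta\downarrow0$ and using Proposition 2.1 gives $\rho=\rho_\mu$, and assertion (iii) gives uniqueness of $\mu$. We thus recover the integral representations of [12] and [20, Theorem 3.1]. For $\delta>0$ and $p<\infty$, the bound on the Lipschitz constant cannot be dropped. Indeed, letting $M\to\infty$ in (iv) gives $\delta$-comonotonic risk measures arbitrarily far from all $\rho_\mu$.

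**Remark 3.2** Let $p<\infty$. The dual set $\mathfrak A_\mu$ of a real valued $\rho_\mu$ is generated by the single element $h_\mu'$ [20]. Comparing support functions, we see that (3.2) is equivalent to
$$\mathfrak A_\mu\subset\mathfrak A\subset\mathfrak A_\mu+\{\zeta:\|\zeta\|_q\le w\}.$$
Hence, under the assumptions of Theorem 3.1, the set $\mathfrak A$ is generated by one of its own elements up to Hausdorff distance $w$.

The extreme points of $\mathfrak A$, in contrast, need not lie near a single class of equally distributed variables.

**Example 1** Let $1<p<\infty$ and $0<r<1/4$. Put $\eta:=2\cdot\mathbf 1_{(0,1/2]}$, and let $\zeta$ equal 3 on $(0,r]$ and $(1-3r)/(1-r)$ on $(r,1)$. Let $\rho$ be the maximum of the two spectral risk measures whose distortions have derivatives $\eta$ and $\zeta$. The first of these is $\mathsf{AV@R}_{1/2}$, which dominates the mean. Hence
$$0\le\rho(Z)-\mathsf{AV@R}_{1/2}(Z)\le\|\zeta-1\|_q\|Z\|_p.$$
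So $\operatorname{Lip}(\rho)\le3$, and $\rho$ is $\delta$-comonotonic with $\delta:=\|\zeta-1\|_q$, which tends to zero as $r\downarrow0$.

The set $\mathfrak A$ is the convex hull of the sets generated by $\eta$ and by $\zeta$. The elements of each of these two sets are densities lying between the two values of its generator. It follows that $\eta$ is the only maximizer over $\mathfrak A$ of the integral over $(0,1/2]$, and $\zeta$ is the only maximizer of the integral over $(0,r]$. Both are therefore extreme points. However, $|\eta-1|=1$, so every rearrangement of $\eta$ is at distance at least $1-\delta$ in $L_q$ from every rearrangement of $\zeta$.

We have not tracked the dependence of $C_p$ on $p$. We do not know an estimate, uniform in $p$, which describes the passage between the two lines of (1.4) as $p$ tends to one or to infinity.
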